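# Radius-k Graph Neural Networks First Fail at 3k+9 Nodes, for All Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) in the D-L hierarchy of Li, Dong, Zhou and Rush aggregate over a region of radius $k$ around each node, either without ($D_k$) or with ($L_k$) the edges of its outer ring. Li et al. showed that radius $k$ suffices to discriminate all graphs with at most $k+1$ nodes, while the standard counterexample has $4k+4$ nodes. We locate the threshold for simple graphs, with or without node features, allowing arbitrary aggregation functions and any depth. For every $k\ge3$, we construct two non-isomorphic planar graphs on $3k+9$ nodes that no network of radius $k$ separates. Conversely, some $D_k$ network discriminates all graphs with at most $3k+1$ nodes when $k\ge2$, and all graphs with at most $3k+8$ nodes when $k$ exceeds an absolute constant. For large $k$ the construction is therefore exactly optimal, and $D_k$ and $L_k$ have the same threshold.

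## 1 Introduction

A common way to strengthen a GNN is to let each node read an entire subgraph around itself. Li et al. (2019) arrange such networks in a hierarchy of regions $D_1\subseteq L_1\subseteq D_2\subseteq\cdots$. Their Theorem 4 states that a network with region $L_k$ can discriminate all graphs with at most $k+1$ nodes. We ask how far this guarantee can be raised.

There are two natural guesses. A connected graph with at most $2k+1$ nodes fits inside a single region, which suggests a threshold near $2k$. One cycle of length $4k+4$ looks locally like two cycles of length $2k+2$, which suggests a threshold near $4k$.

We show that the threshold is $3k+O(1)$, and that it is exactly $3k+8$ for all sufficiently large $k$. The obstruction is handedness. A gadget with three terminals can be symmetric under rotation without being symmetric under reflection. Its terminals then receive equal embeddings, and no number of layers can transmit their cyclic order. Joining two such gadgets by three paths of length about $k$ hides their relative orientation.

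Most of the work lies in proving that no smaller obstruction exists. These positive results use unrestricted aggregation functions, as does the theorem of Li et al., and a number of layers linear in the graph size. They concern expressive power and make no claim about efficiency.

## 2 Related Work

Xu et al. (2019) and Morris et al. (2019) showed that ordinary message passing has the power of the 1-dimensional Weisfeiler-Lehman test. Networks that read rooted subgraphs exceed this bound (Li et al., 2019; Zhang & Li, 2021). Papp & Wattenhofer (2022) compare their model $N_k$, which supplies the isomorphism type of $L_k(v)$ as an input feature, with other extensions. Luo & Virtema (2026) give a logical framework that includes $k$-hop subgraph networks.

The closest later work is that of Chen, Zhang & Wang (2025), whose $k$-hop subgraph GNNs aggregate over $L_k(v)$. They prove that these networks discriminate connected graphs with no cycle longer than $2k+1$, under a separability hypothesis when $k\ge2$. They also record the cycle counterexample on $4k+4$ nodes. We know of no earlier general guarantee beyond the elementary one near $2k$, and no earlier counterexample of size $(4-\varepsilon)k$. Reconstruction from balls has also been studied as shotgun assembly, mainly for random graphs (Mossel & Ross, 2015; Johnston et al., 2022).

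We borrow three ideas. Reflecting a rotationally symmetric subgraph, called a *rotor*, goes back to Brooks, Smith, Stone & Tutte (1940), and Tutte (1974) used it to build graphs with equal Tutte polynomials. Moving a twist out of an observer's view is familiar from Cai, Fürer & Immerman (1992). Reducing an identification problem along small separators is a method used by Kiefer, Ponomarenko & Schweitzer (2019) for the higher-dimensional Weisfeiler-Lehman test.

## 3 Background

Graphs are finite, simple and undirected. Nodes may carry features from a countable set, and edges carry none. We write $|G|$ and $e(G)$ for the numbers of nodes and edges, and $d(u,v)$ for distance.

Following Li et al., $D_k(v)$ and $L_k(v)$ are the unions of the closed walks at $v$ of length at most $2k$ and $2k+1$, respectively. Thus $L_k(v)$ is induced by the nodes within distance $k$ of $v$, and $D_k(v)$ keeps those of its edges that have an end within distance $k-1$.

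For $R\in\{D_k,L_k\}$, a network in $\mathcal G(R)$ starts from the features $h^{(0)}$ and computes
$$h_v^{(l)}=\operatorname{Com}\Big(h_v^{(l-1)},\ \operatorname{Agg}\big(R(v),\,v,\,h^{(l-1)}|_{R(v)}\big)\Big).$$
The functions may vary with the layer. The only restriction is that $\operatorname{Agg}$ is invariant under isomorphisms of rooted graphs with features. The output is the multiset of final embeddings. We allow a network to ignore part of its region, so $\mathcal G(D_k)\subseteq\mathcal G(L_k)$.

**Definition 1.** The *threshold* $\nu(R)$ is the largest $n$ such that some network in $\mathcal G(R)$ gives different outputs to every two non-isomorphic graphs with at most $n$ nodes.

Our counterexamples have no features, and our positive results allow features. All our bounds on $\nu$ therefore hold under either convention.

## 4 Constructing Indistinguishable Graphs

Throughout the construction, indices lie in $\mathbb Z_3$.

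**Definition 2.** The *gadget* has nine nodes $a_i,p_i,q_i$ and the edges
$$a_ip_i,\qquad p_iq_i,\qquad q_ia_{i+1},\qquad p_ip_{i+1}.$$
Its *terminals* are the $a_i$. Take a second copy with nodes $b_i,p_i',q_i'$. For $k\ge3$, the graph $G_k^+$ joins each $a_i$ to $b_i$ by a new path of length $k-2$. The graph $G_k^-$ joins each $a_i$ to $b_{-i}$ instead.

The gadget is a 9-cycle with an inscribed triangle, which fixes a cyclic order on the terminals. The two cyclic orders agree in $G_k^+$ and disagree in $G_k^-$.

**Theorem 1.** *For every $k\ge3$, the graphs $G_k^+$ and $G_k^-$ are non-isomorphic connected planar graphs with $3k+9$ nodes and maximum degree 4. Every network in $\mathcal G(L_k)$, of any depth, gives them the same output.*

Informally, comparing the two cyclic orders requires a closed walk along two of the paths. Such a walk has length at least $2(k-2)+6=2k+2$, one more than $L_k$ allows. The theorem covers in particular $k$-hop subgraph GNNs and the model $N_k$.

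## 5 Optimality of the Construction

Our first positive result determines the threshold to within seven nodes.

**Theorem 2.** *For every $k\ge2$,*
$$3k+1\ \le\ \nu(D_k)\ \le\ \nu(L_k)\ \le\ \min\{4k+3,\ 3k+8\}.$$

The main step shows that, in small graphs, partial isomorphisms can be extended across separators with at most two nodes. A smallest counterexample must then have a node with three disjoint paths to the outer ring of its region. These paths alone use $3k+1$ nodes.

For large radius the remaining gap closes.

**Theorem 3.** *There is an absolute constant $k_0$ such that $\nu(D_k)=\nu(L_k)=3k+8$ for all $k\ge k_0$.*

We show that a smallest counterexample below $3k+9$ nodes would consist of two handed gadgets joined by three identical strands. We then show that no choice of gadgets improves on Definition 2.

**Corollary 1.** *For all sufficiently large $n$, the least $k$ for which a network in $\mathcal G(L_k)$ discriminates all graphs with at most $n$ nodes is $\lceil(n-8)/3\rceil$. The same holds for $\mathcal G(D_k)$.*

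Table 1 collects the bounds. The proofs are in Section 7.

| Result | Class | Range | Number of nodes |
|---|---|---|---|
| Li et al. (2019) | $\mathcal G(L_k)$ | $k\ge1$ | succeeds up to $k+1$ |
| Theorem 2 | $\mathcal G(D_k)$ | $k\ge2$ | succeeds up to $3k+1$ |
| Theorem 3 | $\mathcal G(D_k)$ | $k\ge k_0$ | succeeds up to $3k+8$ |
| Theorem 1 | $\mathcal G(L_k)$ | $k\ge3$ | fails at $3k+9$ |
| Cycles (see Chen et al., 2025) | $\mathcal G(L_k)$ | $k\ge1$ | fails at $4k+4$ |

*Table 1: Bounds on the graph size up to which a class discriminates all graphs.*

## 6 Conclusion

The guarantee of $k+1$ nodes for the D-L hierarchy can be tripled asymptotically, and no more. For large $k$ the first failure occurs at exactly $3k+9$ nodes, and the outer-ring edges of $L_k$ do not delay it. We have not computed $k_0$ or determined the exact threshold below it. Some restriction on $k$ is necessary, since the cycles give a smaller counterexample when $k\le4$.

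## References

- R. L. Brooks, C. A. B. Smith, A. H. Stone and W. T. Tutte. The dissection of rectangles into squares. *Duke Mathematical Journal*, 1940.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Z. Chen, Q. Zhang and R. Wang. On the expressive power of subgraph graph neural networks for graphs with bounded cycles. arXiv:2502.03703, 2025.
- R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.
- T. Johnston, G. Kronenberg, A. Roberts and A. Scott. Shotgun assembly of random graphs. arXiv:2211.14218, 2022.
- S. Kiefer, I. Ponomarenko and P. Schweitzer. The Weisfeiler-Leman dimension of planar graphs is at most 3. *Journal of the ACM*, 2019.
- M. L. Li, M. Dong, J. Zhou and A. M. Rush. A hierarchy of graph neural networks based on learnable local features. arXiv:1911.05256, 2019.
- H. Luo and J. Virtema. Unifying approach to uniform expressivity of graph neural networks. arXiv:2602.18409, 2026.
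- C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- E. Mossel and N. Ross. Shotgun assembly of labeled graphs. arXiv:1504.07682, 2015.
- P. A. Papp and R. Wattenhofer. A theoretical comparison of graph neural network extensions. arXiv:2201.12884, 2022.
- W. T. Tutte. Codichromatic graphs. *Journal of Combinatorial Theory, Series B*, 1974.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- M. Zhang and P. Li. Nested graph neural networks. *NeurIPS*, 2021.

## 7 Appendixes

### 7.1 Stable Colorings

Consider a coloring of the nodes of $G\sqcup H$. It is *balanced* if every color occurs equally often in $G$ and $H$. It is *$R$-stable* if any two nodes $u,u'$ of the same color admit a color-preserving isomorphism $R(u)\to R(u')$ with $u\mapsto u'$. We call such a map a *region isomorphism*. The next lemma is the usual link between networks and color refinement.

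**Lemma 1.** *If $G$ and $H$ have a balanced $R$-stable coloring that refines their features, then every network in $\mathcal G(R)$ gives them the same output. Conversely, there is a network in $\mathcal G(R)$ with $2n$ layers such that any two graphs with at most $n$ nodes and the same output have such a coloring.*

*Proof.* Given the coloring, induction on $l$ shows that $h_v^{(l)}$ depends only on the color of $v$. Balance then gives equal outputs.

For the converse, let each layer encode injectively the isomorphism type of the rooted region with its current embeddings. The resulting partitions of $G\sqcup H$ refine one another, so two consecutive ones agree within $2n$ layers. At that point the embeddings form a stable coloring. It is balanced if the outputs agree. ∎

### 7.2 Proof of Theorem 1

Put $\ell=k-2$. Each graph has $18+3(\ell-1)=3k+9$ nodes, is connected, and has maximum degree 4. A gadget can be drawn with its triangle on one side of the 9-cycle and the paths leaving on the other side. Mirroring the second gadget when necessary gives planar drawings of both graphs.

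**The graphs are not isomorphic.** The gadgets consist of the nodes of degree 4 and their neighbors, and the terminals are the nodes of degree 3. For a terminal $x$, let $\pi(x)$ be the other end of its connecting path. Define $s(x)$ by moving to the neighbor of $x$ of degree 4, then to that node's neighbor of degree 2, and then one step onward. Thus $s(a_i)=a_{i+1}$ and $s(b_i)=b_{i+1}$. Any isomorphism respects $s$ and $\pi$. These maps commute in $G_k^+$ and do not commute in $G_k^-$.

**The outputs agree.** Let $T_i$ be the path leaving $a_i$, with positions $0,\dots,\ell$. View both graphs on one node set, so that they differ only in the last edges of $T_1$ and $T_2$. Color gadget nodes by their letter $a,p,q,b,p',q'$, and color inner path nodes by their position. This coloring is balanced.

Each graph has a rotation of order 3 whose orbits are the color classes. To prove $L_k$-stability, it therefore suffices to match the two regions of one node $u$ of each color. We may first delete nodes farther than $k$ from $u$, since this does not change the region.

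*Suppose $u$ is at position $j$ of $T_0$, where $0\le j\le\ell$.* Distinct terminals of a gadget are at distance 3. In both graphs, the nodes at position $\ell-j$ of $T_1$ and $T_2$ are therefore at distance $\ell+3=k+1$ from $u$. Delete these two nodes. Exchanging the inner nodes of $T_1$ and $T_2$ at positions greater than $\ell-j$, and fixing all other nodes, is a color-preserving isomorphism between the remaining graphs.

*Suppose $u\in\{p_0,q_2\}$.* In both graphs, $d(u,b_0)=k-1$ and $d(u,b_1),d(u,b_2)\ge k$. The nodes $p_1',p_2',q_0',q_1'$ are farther than $k$ from $u$. Once they are deleted, $b_1$ and $b_2$ have no neighbors in their gadget, and exchanging $b_1$ with $b_2$ is the required isomorphism.

The case $u\in\{p_0',q_2'\}$ is symmetric. Lemma 1 completes the proof. ∎

### 7.3 Proof of Theorem 2

In both $C_{4k+4}$ and $2C_{2k+2}$, every $L_k$ region is a path rooted at its midpoint. Lemma 1 gives $\nu(L_k)\le4k+3$. Together with Theorem 1, this proves the upper bound.

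For the lower bound, call two colored graphs a *bad pair* if their coloring is balanced and $D_k$-stable but they are not isomorphic as colored graphs. By Lemma 1 it suffices to rule out small bad pairs. For the rest of the paper, **$(G,H)$ is a bad pair with the least possible $n=|G|=|H|$, and we assume $n\le4k-1$.** All maps preserve colors.

An *embedding* is an injective map that carries edges to edges. A *boundary node* of a subgraph is one of its nodes that meets an edge outside it. Colors determine degrees. Hence $e(G)=e(H)$, and an embedding of a subgraph of either graph into either graph maps its boundary onto the boundary of its image. We use standard facts about blocks, for which see Diestel (2017).

**Lemma 2.**

*(a) Let $P$ be an edge or a 2-connected colored graph with at most $2k$ nodes. Every copy of $P$ containing a node $u$ lies in $D_k(u)$. Hence, for fixed $p\in P$, the number of embeddings of $P$ with $p\mapsto u$ depends only on the color of $u$.*

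*(b) Let $\sigma$ be a degree-preserving bijection between the nodes of two graphs. Suppose it carries edges to edges, except possibly those with both ends in a set $Y$ of at most three nodes. Then $\sigma$ is an isomorphism.*

*Proof.* (a) In a 2-connected graph, any node and any edge lie on a common cycle. Here that cycle has length at most $2k$.

(b) For $u\notin Y$, equality of degrees shows that $\sigma$ maps the neighbors of $u$ onto those of $\sigma(u)$. The graphs induced on $Y$ and $\sigma(Y)$ therefore have corresponding degrees. A labeled graph on at most three nodes is determined by its degrees. ∎

#### 7.3.1 Separators with at most one node

**Lemma 3.** *Both $G$ and $H$ are 2-connected.*

*Proof.* Lemma 2(b) gives $n>3$. Call a block a *leaf* if it has at most $2k$ nodes and at most one boundary node. Isolated nodes count as leaves. Suppose $G$ is not 2-connected. Then it has two blocks with at most one boundary node each. They share at most one node, so one has at most $(n+1)/2\le2k$ nodes and is a leaf.

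Any edge or 2-connected subgraph with at most one boundary node is a block. By Lemma 2(a), the color of a node therefore determines the multiset of rooted colored leaves containing it. So the set $Z$ of non-boundary nodes of leaves in $G\sqcup H$ is a nonempty union of color classes.

Deleting color classes preserves balance. It also preserves stability, because region isomorphisms match the closed walks that avoid those colors. By minimality there is an isomorphism $G-Z\to H-Z$. Corresponding nodes carry the same multisets of rooted leaves, so this map extends to all leaves that have a boundary node. The other leaves are whole components, and by balance each colored type occurs equally often in $G$ and $H$. Thus $G\cong H$, a contradiction. The same argument applies to $H$. ∎

#### 7.3.2 Separators with two nodes

A *piece* is a subgraph formed by a nonempty set of edges and having at most two boundary nodes. By 2-connectivity, a proper piece $I$ has exactly two boundary nodes $x,y$. The remaining edges form a piece $O$ with the same boundary, and $|I|+|O|=n+2$.

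A proper piece is a *chain*: it is connected, its blocks are arranged in a path, and $x,y$ are non-cut nodes of the first and last blocks. Any other arrangement would create a cut node in the whole graph. In particular, $I-x$ and $I-y$ are connected. The union of two edge-disjoint pieces with the same boundary is 2-connected.

A piece of either graph is *shared* if it embeds in the other graph. Its image is then also a shared piece. Every piece contained in a region is shared.

A *fan* at $v$ consists of three paths from $v$, disjoint except at $v$, each ending at its first node at distance $k$ from $v$.

**Lemma 4.** *Every shared piece has at most $n-2k+1$ nodes. Both $G$ and $H$ contain a fan.*

*Proof.* Single edges are shared. Choose a shared piece $I$ of $G$ with the most nodes and, subject to that, the most edges. Let $\phi$ embed it in $H$ with image $I'$. Then $I'$ is maximal in the same sense, and $I\ne G$ because $G\not\cong H$.

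Let $x,y$ be the boundary nodes of $I$, with images $x',y'$. Let $O,O'$ be the complementary pieces, so that $e(O)=e(O')$. Let $P$ and $P'$ be the blocks of $O$ and $O'$ containing $x$ and $x'$.

**Step 1: one of $P,P'$ has more than $2k$ nodes.** Suppose not. By symmetry assume $e(P)\ge e(P')$. The block $P$ is a piece, with boundary $\{x,z\}$, say.

By Lemma 2(a), there are equally many embeddings $P\to G$ with $x\mapsto x$ and embeddings $P\to H$ with $x\mapsto x'$. The map $\phi$ matches those that land in $I$ with those that land in $I'$. The identity does not land in $I$. Hence some embedding $f:P\to H$ with $f(x)=x'$ has an image $Q$ that contains an edge of $O'$. This image is a shared piece with boundary $\{x',w\}$, where $w=f(z)$.

*Case 1: $Q\subseteq O'$.* All edges at $x$ lie in $I\cup P$. By degrees, all edges at $x'$ lie in $I'\cup Q$. These unions are therefore pieces, with boundaries contained in $\{y,z\}$ and $\{y',w\}$. By 2-connectivity,
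$$y\in P\iff z=y\iff I\cup P=G,$$
$$y'\in Q\iff w=y'\iff I'\cup Q=H.$$
The two unions have equally many edges, so all six conditions are equivalent. Thus $\phi\cup f$ is a well-defined embedding of $I\cup P$, contradicting maximality.

*Case 2: $Q$ has edges in both $I'$ and $O'$.* Then $Q$ is 2-connected. It contains $y'$, since otherwise $x'$ would be a cut node of $Q$.

Suppose $w\ne y'$. Then some $J\in\{I',O'\}$ avoids $w$. The connected graph $J-x'$ meets $Q$ and contains no boundary node of $Q$. Hence $J$ is properly contained in $Q$. For $J=I'$ this contradicts maximality. For $J=O'$ it contradicts $e(Q)=e(P)\le e(O')$.

So $w=y'$. The edges of $O'$ inside $Q$ form a piece $Q_0$ with boundary $\{x',y'\}$. Since $e(Q_0)<e(Q)\le e(O')$, the other edges of $O'$ form a second such piece. Hence $O'$ is 2-connected and $P'=O'$. Now $e(P)\ge e(P')$ forces $P=O$, so $z=y$ and $f(y)=y'$. Then $\phi$ and $f$ together embed the piece $I\cup f^{-1}(Q_0)$, again contradicting maximality.

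This completes Step 1. Exchanging the graphs if necessary, assume $|P|\ge2k+1$. Then
$$|I|\le n+2-|P|\le n-2k+1\le2k,$$
which proves the first assertion.

**Step 2: no shared piece has $x$ as a non-boundary node.** Suppose $J$ does. It contains an edge of $P$, but it does not contain all of $P$, because $|J|\le|I|<|P|$. Since $P$ is 2-connected, two of its nodes meet both an edge of $J$ and an edge outside $J$. So both boundary nodes of $J$ lie in $P-x$.

The connected graph $I-y$ contains $x$ and avoids $P-x$. Hence $I\subseteq J$. The inclusion is proper, contradicting maximality.

**Step 3: there is a fan at $x$.** Otherwise, by Menger's theorem, some set $Y$ of at most two nodes other than $x$ meets every path from $x$ to a node at distance $k$. The component $X$ of $x$ in $G-Y$ lies within distance $k-1$ of $x$. The edges meeting $X$ form a piece inside $D_k(x)$, which is therefore shared. This contradicts Step 2.

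The fan lies in $D_k(x)$, so a region isomorphism gives a fan in $H$. ∎

To finish Theorem 2, suppose $n\le3k+1$. This is at most $4k-1$ because $k\ge2$. Each path of a fan at $v$ contains a node at every distance $1,\dots,k$ from $v$. Hence $n=3k+1$, exactly three nodes are at distance $k$, and none is farther. A region isomorphism from $D_k(v)$ into $H$ is thus a bijection that preserves all edges except possibly those among three nodes. By Lemma 2(b) it is an isomorphism, a contradiction. ∎

### 7.4 Proof of Theorem 3

Theorem 1 gives the upper bound. Suppose that $n\le3k+8$ and that $k$ is sufficiently large. In particular $n\le4k-1$, so Lemmas 3 and 4 apply. All $O(1)$ terms are bounded by absolute constants.

#### 7.4.1 Two hubs and three strands

**Lemma 5.** *The graph $G$ is the union of two disjoint hubs $A,B$ and three strands $T_0,T_1,T_2$ with the following properties.*

- *Each $T_i$ is a chain from a terminal $a_i\in A$ to a terminal $b_i\in B$, and it meets the rest of $G$ only at these nodes. Its blocks have $O(1)$ nodes, and its ends are at distance $k\pm O(1)$ within it.*
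- *Each hub is either a single node or a 2-connected graph with $O(1)$ nodes and three distinct terminals.*

*The graph $H$ has the same form.*

*Proof.* Take a fan $F_0,F_1,F_2$ at $v$. Call $d(v,u)$ the *height* of $u$, and call the set of nodes of a given height a *level*. A level among $1,\dots,k$ is *thin* if it has exactly three nodes. It then has exactly one node on each $F_i$.

The root and three nodes from each of these levels account for all but at most seven nodes. Consequently:

- any eight consecutive levels among $1,\dots,k$ include a thin one;
- any $s$ levels contain at most $3s+7$ nodes;
- at most seven nodes lie off the fan.

Each $F_i$ has length at most $k+7$. The distance along $F_i$ between two of its nodes is therefore at most their height difference plus 7.

The three ends of the fan are within distance $O(1)$ of each other. To see this, take a thin level $j\in[k-8,k-1]$. The component above level $j$ containing the end of $F_i$ is adjacent to the level-$j$ node of $F_i$. By 2-connectivity it is adjacent to a second node of that level. So each of the three level-$j$ nodes is linked to another one. All three, and hence all three ends, lie in one component of the graph on heights at least $j$. That graph has $O(1)$ nodes.

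**No connections in the middle.** A *rung* is a path between two different sets $F_i-v$ with no inner node on the fan. It has at most eight edges. We claim that, for a large absolute constant $C$, no rung has an end of height in $[C,k-C]$. In the proof of this claim, the $O(1)$ terms do not depend on $C$.

Suppose a rung joins a node $u\in F_0$ of height $g\in[C,k-C]$ to $F_1$. Let $Y$ be the set of nodes at distance at least $k$ from $u$. It is nonempty, since otherwise $G$ itself would be shared.

Every node of $F_0\cup F_1$ is within $k-C+O(1)$ of $u$. Hence $Y$ is at distance at least $C-O(1)$ from $F_0\cup F_1$. For large $C$, every node of $Y$ is therefore within distance 7 of $F_2$.

A node of $F_2$ at height $h$ can be reached from $u$ through $v$ or through the ends of the fan. Its distance from $u$ is at most
$$\min\{g+h,\ 2k-g-h\}+O(1)=k-|h-(k-g)|+O(1).$$
So all nodes of $Y$ have height $k-g\pm O(1)$.

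Choose two thin levels of height $k-g\pm O(1)$ with $Y$ strictly between them. Among the components of the graph strictly between these levels, let $X$ be the union of those meeting $Y$. Then $|X|=O(1)$, so for large $C$ no neighbor of $X$ lies on $F_0\cup F_1$. The only possible neighbors of $X$ are the two nodes of $F_2$ in the chosen levels.

The edges of $G-X$ thus form a piece with $n-O(1)$ nodes. This piece lies in $D_k(u)$ and is therefore shared, contradicting Lemma 4. The claim follows, and we fix $C$.

**The decomposition.** Take thin levels $i_0\in[C,C+7]$ and $i_1\in[k-C-7,k-C]$. In the graph induced on levels $i_0,\dots,i_1$, every node can descend to level $i_0$. By the claim, this graph has exactly three components, one meeting each $F_i$. Each component is a piece and hence a chain. Every intermediate thin level supplies a cut node, so its blocks have $O(1)$ nodes.

Split $G$ at a thin level near $k/2$, including that level in both halves. Each half is connected. Since $G$ is 2-connected, every end-block of a half contains one of the three splitting nodes as a non-cut node. These three nodes lie in distinct end-blocks.

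The block-cut tree of a half therefore has exactly three leaves, and so exactly one branching point. That point is a cut node or a block, and it lies in the bounded part of heights at most $i_0$ or at least $i_1$. Take the two branching points as hubs. The branches join in pairs to form the strands. The same proof applies to $H$. ∎

#### 7.4.2 The hubs are chiral

Call the blocks of the strands and the 2-connected hubs *cells*. Let $c=O(1)$ bound their sizes in both graphs. A cycle not contained in a cell traverses two strands and has length greater than $c$. So the cells are exactly the maximal subgraphs with at most $c$ nodes that are edges or are 2-connected.

It follows that a region isomorphism maps each cell within distance $k-c$ of the root onto a cell. Hubs are the cells with three boundary nodes and the nodes lying in three cells, so hubs within this distance are preserved too. In particular, the color of a node determines the multiset of rooted cells at it, and whether it belongs to a hub.

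We also need the following property.

> **(∗)** Orient two strands, in either graph. If their first cells are isomorphic when rooted at the starting nodes, then the oriented strands are isomorphic.

Indeed, an isomorphism of the first cells matches their other boundary nodes. These nodes have the same color and hence the same multiset of rooted cells. Remove the matched cell from each multiset. If two cells remain, or one cell with three boundary nodes remains, then both strands end. Otherwise the next cells are isomorphic as rooted graphs, and we continue.

**Definition 3.** A *chiral rotor* is a 2-connected colored graph whose color classes are its automorphism orbits, with a distinguished class of three terminals, such that no automorphism exchanges two terminals.

Let $G^\tau$ be obtained from $G$ by reattaching the far ends of $T_1$ and $T_2$ to $b_2$ and $b_1$, respectively.

**Lemma 6.** *The three strands, oriented from $A$ to $B$, are isomorphic. Moreover, $H\cong G^\tau$, and both hubs are chiral rotors.*

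*Proof.* Take a region isomorphism $\phi$ into $H$ from a node in the middle of $T_0$. Both hubs, all of $T_0$, and the end cells of $T_1,T_2$ lie within distance $k/2+O(1)$ of that node. So $\phi$ maps the hubs onto the hubs of $H$ and maps $T_0$ onto a strand.

For $i=1,2$, let $T_i'$ be the strand of $H$ that receives the cell of $T_i$ at $A$. By (∗), $T_i\cong T_i'$.

If the cell of $T_1$ at $B$ also maps into $T_1'$, then these strand isomorphisms combine with $\phi$ on $A\cup T_0\cup B$ to give $G\cong H$. So that cell maps into $T_2'$, and the same gluing gives $G^\tau\cong H$. Applying (∗) from the $B$ side gives $T_1\cong T_2'\cong T_2$. Repeating the argument from the middle of $T_1$ gives $T_0\cong T_2$.

Since $T_1\cong T_2$, a single-node hub would give $G\cong G^\tau$. Hence both hubs are 2-connected.

A region isomorphism between two equally colored nodes of a hub restricts to an automorphism of that hub that preserves its boundary. So the color classes of a hub are its orbits. Its terminals have equal colors because the strands are isomorphic, and they therefore form one class.

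Finally, suppose an automorphism of a hub exchanges two terminals. By transitivity, some automorphism then exchanges the terminals indexed 1 and 2. This again gives $G\cong G^\tau$, a contradiction. ∎

#### 7.4.3 Small chiral rotors

In this subsection, $B$ is any chiral rotor with terminals $b_0,b_1,b_2$, and distances are measured in $B$. By transitivity, any two terminals are at the same distance $d_B$.

A *$t$-flip* is a color-preserving permutation of the nodes that fixes $b_0$, exchanges $b_1$ and $b_2$, and carries every edge of $D_t(b_0)$ to an edge. A flip cannot be an automorphism. Lemma 2(b) therefore gives:

> **(∗∗)** If $B$ has a $t$-flip, then at least four nodes are at distance at least $t$ from $b_0$.

**Lemma 7.** *Every chiral rotor satisfies $|B|\ge3d_B$ and $|B|\ge9$. If $|B|\le10$, then $B$ has no 3-flip.*

*Proof.* Some automorphism rotates the terminals. Passing to a power, choose one, $\rho$, whose order is a power of 3 and which sends $b_i$ to $b_{i+1}$.

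**The bound $|B|\ge3d_B$.** Put $s=\lfloor(d_B-1)/2\rfloor$. The balls of radius $s$ around the terminals are disjoint. By 2-connectivity, each has at least two nodes at every distance $1,\dots,s$, and so at least $2s+1$ nodes. This proves the bound for odd $d_B$.

For even $d_B$, the balls contain at least $3d_B-3$ nodes, and no edge joins two of them. If at most two nodes lay outside the balls, then $\rho$ would fix those nodes. Applying $\rho$ on the ball of $b_0$, $\rho^{-1}$ on the ball of $b_1$, and the identity elsewhere would give an automorphism exchanging two terminals. So at least three nodes lie outside.

**The bound $|B|\ge9$.** From now on assume $|B|\le10$. The terminals form an orbit of $\rho$, so there is no room for an orbit of size 9. Every orbit of $\rho$ thus has size 1 or 3. Index each orbit of size 3 by $\mathbb Z_3$ so that $\rho$ adds 1.

The edges between two such orbits have the form $u_iw_{i+\delta}$ for $\delta$ in some set $\Delta\subseteq\mathbb Z_3$. Call the orbits *linked* if $|\Delta|\in\{1,2\}$. By shifting the indices of either orbit, we can make $\Delta$ *symmetric*, meaning $\Delta=-\Delta$.

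If the links formed a forest, all the sets $\Delta$ could be made symmetric at once. Negating all indices would then be an automorphism exchanging two terminals. Hence there are three pairwise linked orbits $\{b_i\},\{p_i\},\{q_i\}$, and $|B|\ge9$.

**There is no 3-flip.** Suppose $\sigma$ is one. A tenth node, if present, is adjacent to zero or three terminals, whereas each $p_i$ and $q_i$ is adjacent to one or two. So the tenth node is a color class by itself, and it is adjacent to all or none of each other class. Delete it. In the remaining graph, colors still determine degrees, no automorphism exchanges two terminals, and $\sigma$ is still a 3-flip. Thus (∗∗) still applies: at most five of the nine nodes are within distance 2 of $b_0$.

Shift indices so that the $b$–$p$ and $b$–$q$ links are symmetric. Each is then $\{0\}$ or $\{1,-1\}$. If $b_0$ were adjacent to $p_1$ and $p_2$, then all terminals, these two nodes, and at least two of the $q_i$ would be within distance 2 of $b_0$. That is too many. The same holds with $p$ and $q$ exchanged, so both links are $\{0\}$.

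The $p$–$q$ link cannot also be symmetric. After exchanging the names $p,q$ if necessary, it is $\{1\}$ or $\{0,1\}$. The five nodes $b_0,p_0,q_0,q_1,p_2$ are now within distance 2 of $b_0$. An edge inside an orbit would make that orbit a triangle and add a sixth such node, so there is none.

The map $b_i\mapsto b_{-i}$, $p_i\leftrightarrow q_{-i}$ therefore preserves edges. It cannot preserve colors, so the orbits $\{p_i\}$ and $\{q_i\}$ have different colors. Consequently $\sigma$ fixes the neighbors $p_0,q_0$ of $b_0$. The edge $p_0q_1$ then forces $\sigma(q_1)=q_1$, and the edge $q_1b_1$ forces $\sigma(b_1)=b_1$. This contradicts the definition of a flip. ∎

#### 7.4.4 The final count

Return to the bad pair, and identify $H$ with $G^\tau$. Name the hubs so that $|B|\le|A|$. Let $\ell$ be the length of a shortest path through a strand, and put $t=k-\ell$. From $n\ge|A|+|B|+3(\ell-1)$ we obtain
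$$|A|+|B|\le3t+11. \tag{1}$$

Both hubs have at least nine nodes, so $t\ge3$. Lemma 7 also gives $3(d_A+d_B)\le3t+11$ and $6d_B\le3t+11$. Since these quantities are integers,
$$d_A+d_B\le t+3\le2t,\qquad d_B\le t. \tag{2}$$

**The hub $B$ has a $t$-flip.** Take a region isomorphism $\psi$ from $D_k(a_0)$ in $G$ to $D_k(a_0)$ in $G^\tau$. It restricts to an automorphism of $A$ fixing $a_0$. By chirality it also fixes $a_1$ and $a_2$.

A shortest path through any $T_i$ lies on a cycle through $a_0$ of length $2\ell+d_A+d_B$. By (2) this length is at most $2k$, so the path lies in the region. Colors determine membership in a hub. The image of the path therefore starts at $a_i$, has no inner node in a hub, and ends in a hub. It must run through the strand at $a_i$. Hence $\psi$ fixes $b_0$ and exchanges $b_1$ and $b_2$.

The region $D_t(b_0)$ of $B$ lies in $D_k(a_0)$, and by (2) it contains all three terminals. Its image is connected, consists of hub nodes, and contains $b_0$, so it lies in $B$. Extend this restriction of $\psi$ to a color-preserving permutation $\sigma$ of $B$. Then $\sigma$ is a $t$-flip.

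**The hub $B$ is too large.** Let $S_j$ be the set of nodes of $B$ at distance $j$ from $b_0$. For $1\le j<d_B$, 2-connectivity gives $|S_j|\ge2$.

For $d_B\le j<t$, we claim that $|S_j|\ge3$. Consider the subgraph formed by all edges outside $B$ together with the region $D_j(b_0)$ of $B$. Its boundary lies in $S_j$, and it has $n-O(1)$ nodes. It embeds in $G^\tau$ by using $\sigma$ on $B$ and the identity elsewhere. If $|S_j|\le2$, it would be a shared piece, contradicting Lemma 4.

By (∗∗), at least four nodes are at distance at least $t$ from $b_0$. Summing,
$$|B|\ \ge\ 1+2(d_B-1)+3(t-d_B)+4\ =\ 3t+3-d_B.$$
Using $d_B\le|B|/3$ and (1), we obtain
$$\frac{9(t+1)}4\ \le\ |B|\ \le\ \frac{3t+11}2.$$

For $t\ge5$ this interval is empty. For $t=4$ it is $[11.25,\,11.5]$, which contains no integer. Hence $t=3$ and $|B|\le10$. But then $\sigma$ is a 3-flip, contradicting Lemma 7.

So for sufficiently large $k$, no bad pair has at most $3k+8$ nodes. By Lemma 1, $\nu(D_k)\ge3k+8$. ∎
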